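\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algcompatible}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ec}{\mathrm{ec}}

\begin{document}

\title{Partial DNA Assembly: A Short Proof of Sufficiency\\ and a Corrected Distortion Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shomorony, Kamath, Xia, Courtade and Tse stated two guarantees for a greedy algorithm that builds an assembly graph from error-free reads of equal length.
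The first says that the circular genome is a covering cycle of this graph, provided that consecutive reads overlap enough and each triple repeat is bridged at all of its copies or at none.
We give a short proof of it by one extremal argument.
The second bounds the distortion of the graph by that of the $q$-mer graph, under two further conditions on repeats.
We show that it is false as stated, using a genome of length $26$.
We then prove the bound, with $q+2$ in place of $q$, when the condition on linked repeats is extended to repeats linked through a chain of others, and Eulerian cycles that spell the same sequence are counted once.
With this count, the original conditions suffice if gluing the repeats that are not doubly-bridged never identifies four positions.
\end{abstract}

\section{Introduction}

Shotgun sequencing observes a genome through fragments, called reads, whose locations are unknown.
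Whether the genome can be recovered depends on how the reads fall relative to its repeats.
Bresler, Bresler and Tse \cite{BBT} expressed this dependence through \emph{bridging} conditions, and \cite{NSG} obtained guarantees of the same kind for an overlap-based algorithm.
When the reads do not determine the genome, an assembler returns a graph that represents the remaining candidates.
The assembler HINGE \cite{HINGE} builds such a graph by merging only the repeats it cannot resolve, and Bankevich \cite{Supregraph} has recently constructed graphs that represent an error-free read set exactly.

Shomorony, Kamath, Xia, Courtade and Tse \cite{SKXCT} proposed to measure such a graph by the logarithm of its number of Eulerian cycles, which they call its distortion.
They stated two theorems about a greedy merging algorithm.
The \emph{sufficiency theorem} says that the genome is a cycle covering the output graph.
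The \emph{distortion theorem} says that this graph is at least as informative as the $q$-mer composition of the genome.
We know of no later proof or correction of either.

In this paper we give a shorter proof of the sufficiency theorem, under the same overlap and triple-repeat assumptions.
The proof in \cite{SKXCT} is a joint induction on two statements, one about true overlaps and one about unbridged repeats.
Each is split into cases according to where certain auxiliary reads lie and whether an enclosing triple repeat is bridged.
We need only the first statement.
If a true overlap is left unmerged, we take a longest string that witnesses the failure.
The assumption on triple repeats is used once, to make that string one symbol longer.

The distortion theorem cannot be proved as stated, because it is false (Proposition~\ref{prop:counter}).
Its assumptions control repeats that overlap in the genome, but two repeats can also meet in the graph through a third.
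We extend the assumption to such chains and prove the resulting bound, counting Eulerian cycles by the sequences they spell (Theorem~\ref{thm:dist}).
With this count, the original assumptions are enough when no four positions are glued together (Corollary~\ref{cor:three}).
The counterexample glues exactly four.

Several ingredients are borrowed.
The downward induction on match length, the comparison with a glued cycle, and the route through $q$-mer compositions come from \cite{SKXCT}.
The glued cycle is an instance of the construction of Pevzner, Tang and Tesler \cite{PTT}, and our counterexample is a mosaic repeat in their sense.
The use of triple repeats to constrain three copies of a string follows \cite{BBT,NSG}.
Extending a walk along forced edges is a standard step; see \cite{KSP,CRTZ}.
No result from these papers is assumed in our proofs.

\section{Problem Setting}

The genome $\s$ is a circular sequence of length $n$ over $\{\mathsf{A},\mathsf{C},\mathsf{G},\mathsf{T}\}$, with positions taken modulo $n$.
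For an interval $I=[a:b]$ we write $\s[I]$ or $\s[a:b]$ for the corresponding substring.
The collection $\Rs$ consists of error-free reads of length $L\le n$, each sampled at some position of $\s$.
The algorithm does not know these positions.

A \emph{copy} of a string $\x$ is a place where it appears in $\s$.
An \emph{occurrence} of $\x$ is a place where it appears in a read.
Each occurrence thus lies at a definite position of $\s$.
An occurrence is \emph{interior} if it is neither a prefix nor a suffix of its read.

\begin{definition}
Order the reads cyclically by starting position, breaking ties arbitrarily.
We say that $\Rs$ $k$-covers $\s$ if each read overlaps the next in at least $k$ positions.
\end{definition}

This is the property used under that name in the proofs of \cite{SKXCT}.
The wording of \cite[Definition~6]{SKXCT} asks for a read to start among any $k$ consecutive positions.
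That wording implies the overlap property when $L\ge 2k$, whereas for $k=L$ it would allow disjoint reads.

\subsection{Repeats and Bridging}

Two distinct copies of a string form a \emph{repeat} if the symbols before them differ and the symbols after them differ.
Three distinct copies form a \emph{triple repeat} if the symbols before them are not all equal and the symbols after them are not all equal.

A copy is \emph{bridged} if some read contains it together with one more position on each side.
Equivalently, an interior occurrence lies there.
An interval containing an unbridged interval is itself unbridged.
A repeat is \emph{doubly-bridged} if both copies are bridged.
A triple repeat is \emph{all-bridged} if its three copies are bridged, and \emph{all-unbridged} if none is.

\section{Sequence Graphs and Their Distortion}\label{sec:metric}

The \emph{$q$-mer composition} $\C_q(\s)$ is the multiset of the $n$ substrings of $\s$ of length $q$.
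Counting circular sequences up to rotation, put
\[
D_q(\s)=\log\left|\{\x:\C_q(\x)=\C_q(\s)\}\right|.
\]
This is the distortion of the $q$-mer graph of $\s$ in \cite{SKXCT}.
It is nonincreasing in $q$, since $\C_{q+1}$ determines $\C_q$.

A \emph{sequence graph of order $k$} is a directed multigraph with $k$-mers on its edges and $(k-1)$-mers on its nodes.
The label of an edge begins with the label of its tail and ends with the label of its head.
A walk with $j$ edges spells a string of length $j+k-1$, and a closed walk with $j$ edges spells a circular sequence of length $j$.

\begin{definition}
A sequence graph $G$ is sufficient if some closed walk $c_\s$ uses every edge and spells $\s$.
In that case, let $G[\s]$ be the graph in which each edge has the multiplicity with which $c_\s$ uses it.
The distortion of $G$ is $D(G,\s)=\log\ec(G[\s])$, where $\ec$ counts Eulerian cycles, and cycles that spell the same circular sequence are counted once.
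\end{definition}

Our bounds hold for every choice of $c_\s$.
In \cite{SKXCT}, cycles are counted up to edge multiplicities and are then treated as distinct sequences.
This identification is used both in the last step of the distortion proof and in the remark that sufficient graphs have distortion at most $D_1(\s)$.
We make it part of the definition, and we claim no bound on the finer count when the two counts differ.
They agree in our counterexample.

\section{The Greedy Merging Algorithm and Its Guarantees}

The algorithm of \cite{SKXCT} starts with one disjoint path per read, whose edges are the successive $k$-mers of that read.
Each occurrence of a string of length at least $k$ is then a subpath.
To \emph{merge} occurrences is to identify their subpaths, node by node and edge by edge.
Two occurrences \emph{are merged} once they follow the same walk in the current graph, which is an equivalence relation.

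\begin{algorithm}[ht]
\caption{Greedy merging \cite{SKXCT}}\label{alg}
\begin{algorithmic}[1]
\FOR{stage $\ell=L,L-1,\dots,k$}
\STATE \emph{Select} every string of length $\ell$ that occurs in more than one read and is either the suffix of a read whose last node has no outgoing edge, or the prefix of a read whose first node has no incoming edge.
\STATE For each selected string, merge all of its occurrences.
\ENDFOR
\STATE Return the resulting sequence graph $G$.
\end{algorithmic}
\end{algorithm}

We select prefixes and suffixes of reads, as the text and proofs of \cite{SKXCT} do.
The pseudocode there can also be read as admitting strings spelled by other paths that start at a source or end at a sink.
The proofs of Theorem~\ref{thm:suff} and Proposition~\ref{prop:counter} apply unchanged to that reading.

\begin{theorem}[{\cite[Theorem~1]{SKXCT}}]\label{thm:suff}
Suppose that $\Rs$ $k$-covers $\s$ and that
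\begin{enumerate}[label=(\alph*)]
\item every triple repeat is all-bridged or all-unbridged.
\end{enumerate}
Then the graph $G$ returned by Algorithm~\ref{alg} is sufficient.
\end{theorem}

We turn to the distortion.
Two repeats, possibly equal, are \emph{linked} if one has a copy $\s[a:a']$ and the other has a copy $\s[b:b']$ with $a<b\le a'+1$.
The \emph{link length} is $a'+1-b$.
Theorem~2 of \cite{SKXCT} asserts that $D(G,\s)\le D_q(\s)$ if, in the setting of Theorem~\ref{thm:suff}, we also have:
\begin{enumerate}[label=(\alph*),start=2]
\item every repeat of length at most $q$ is doubly-bridged;
\item whenever two repeats are linked with link length between $k-1$ and $q$, one of them is doubly-bridged.
\end{enumerate}
Section~\ref{sec:counter} refutes this assertion.
To repair it, we measure links after the repeats have been glued.

Represent $\s$ by a cycle on the nodes $1,\dots,n$, in which the edge $p\to p+1$ has label $\s[p:p+k-1]$.
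A copy $\s[a:b]$ of length at least $k$ is a path on this cycle, with \emph{first node} $a$ and \emph{last node} $b-k+2$.
Call a repeat \emph{hard} if it has length at least $k$ and is not doubly-bridged.
Let $H$ be the sequence graph obtained by identifying the two paths of every hard repeat.
If $\s$ is invariant under a rotation, we also identify each node and edge with its image under that rotation.
Write $p\approx p'$ if $p$ and $p'$ become the same node of $H$.

\begin{definition}\label{def:chain}
Two hard repeats, possibly equal, are chain-linked with link length $k-1+j$, where $j\ge0$, if $p+j\approx p'$ for the first node $p$ of a copy of one and the last node $p'$ of a copy of the other.
\end{definition}

Conditions (b) and (c) address only the case $p+j=p'$.

\begin{theorem}\label{thm:dist}
Suppose that $\Rs$ $k$-covers $\s$, that (a) holds, and that
\begin{enumerate}
\item[(c$'$)] no two hard repeats are chain-linked with link length at most $q$.
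\end{enumerate}
Then every Eulerian cycle of $G[\s]$ spells a sequence with the same $(q+2)$-mer composition as $\s$.
Hence, with cycles counted as in Section~\ref{sec:metric},
\[
D(G,\s)\le D_{q+2}(\s)\le D_q(\s).
\]
\end{theorem}

\begin{cor}\label{cor:three}
Suppose that $\Rs$ $k$-covers $\s$ and that (a), (b) and (c) hold.
If every class of $\approx$ has at most three members, then the conclusion of Theorem~\ref{thm:dist} holds.
\end{cor}

\section{Distortion on a Genome with Chained Repeats}\label{sec:counter}

The restriction on the classes in Corollary~\ref{cor:three} cannot be relaxed from three members to four.

\begin{prop}\label{prop:counter}
For $k=2$, $L=6$ and $q=3$, there are a genome $\s$ of length $26$ and reads that $k$-cover it, such that (a), (b) and (c) hold but $D(G,\s)>D_q(\s)$.
\end{prop}

\begin{proof}
Let $\m=\mathsf{ACCTGGCAT}$, and let $\s$ be the circular concatenation of four blocks,
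\[
\s=\underbrace{\mathsf{GGCAT}}_{B_1=\m[5:9]}\;
\underbrace{\mathsf{CCTGGCAT}}_{B_2=\m[2:9]}\;
\underbrace{\mathsf{ACCTG}}_{B_3=\m[1:5]}\;
\underbrace{\mathsf{ACCTGGCA}}_{B_4=\m[1:8]}.
\]
Take one read at every position.
A copy is bridged exactly when its length is at most $4$, so (a) and (b) hold.

The eight $2$-mers of $\m$ and the four $2$-mers $\mathsf{TC},\mathsf{TA},\mathsf{GA},\mathsf{AG}$ that cross block boundaries are all different.
A repeat of length at least $2$ is therefore the common part of two blocks, viewed as intervals of $\m$.
The hard repeats are
\[
\m[5:9]\text{ in }B_1,B_2,\qquad
\m[2:8]\text{ in }B_2,B_4,\qquad
\m[1:5]\text{ in }B_4,B_3.
\]
Any two of these six copies are disjoint or overlap in exactly four positions, and none contains another.
So (c) holds.

Stage $6$ merges only whole reads, and so gives no last node an outgoing edge.
Stage $5$ therefore selects every $5$-mer of $\s$.
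After that there are no sources or sinks, and nothing more is selected.
Thus $G=H$.
This graph is a path $1\to2\to\dots\to9$ spelling $\m$, together with the boundary edges $9\to2$, $9\to1$, $5\to1$ and $8\to5$.
Its edge labels are distinct, so $c_\s$ is unique and different closed walks spell different sequences.

There are exactly four ways to leave node $5$ and first return to it, one through each boundary edge, and $c_\s$ uses each once.
The Eulerian cycles of $G[\s]$ are the $3!=6$ cyclic orders of these four loops.

Now let $\C_3(\x)=\C_3(\s)$.
Successive $2$-mers of $\x$ are also successive somewhere in $\s$, and $\C_2(\x)=\C_2(\s)$, so one of the six cycles spells $\x$.
In two of the six, the edge $8\to5$ is followed by $5\to1$.
This spells $\mathsf{AGA}$, which does not appear in $\s$.
Hence $D_3(\s)\le\log4<\log6=D(G,\s)$.
\end{proof}

In this example $\m[5:9]$ begins at node $5$ and $\m[1:5]$ ends there, although their copies lie in four different blocks.
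The proof of \cite[Claim~2]{SKXCT} assumes that two repeats meeting in this way must be linked in $\s$, and that is the step that fails.

\section{Proofs of the Main Results}

\subsection{Theorem~\ref{thm:suff}}

The theorem rests on the following lemma.

\begin{lemma}\label{lem:same}
Under the assumptions of Theorem~\ref{thm:suff}, two occurrences of length $\ell\ge k$ at the same position of $\s$ are merged by the end of stage $\ell$.
\end{lemma}

Taking $\ell=k$, all occurrences of the $k$-mer at position $p$ become a single edge $e_p$, and every edge of $G$ is of this form.
Since $\Rs$ $k$-covers $\s$, each interval of length $k+1$ lies in a read, so $e_p$ ends where $e_{p+1}$ begins.
The closed walk $e_1,\dots,e_n$ uses every edge and spells $\s$.
This proves Theorem~\ref{thm:suff}.

To prove the lemma we use two facts about the selection rule.
They hold for any collection of reads.

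\begin{claim}\label{cl:rule}
\begin{enumerate}[label=(\roman*)]
\item If a string $\x$ of length at least $k$ occurs in more than one read and is not selected, then each occurrence of $\x$ is merged with an interior one before stage $|\x|$.
\item The longest suffix of a read that occurs in another read is selected, if its length is at least $k$. The same holds for prefixes.
\end{enumerate}
\end{claim}

\begin{proof}
A merge involves the last node of a read only if the selected string is a suffix of that read.
Hence the last node is untouched until the stage of the suffix in (ii), and that suffix is selected.
Prefixes are symmetric.

For (i), consider an occurrence that is not interior, say a suffix of a read.
As $\x$ is not selected, the last node of that read has an outgoing edge when stage $|\x|$ begins.
So a chain of earlier identifications leads from it to a node that is not last in its read.
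Stop at the first such node.
Each step of the chain starts at a last node, so it merges a suffix longer than $\x$ and carries along both $\x$ and the symbol before it.
The chain therefore ends at an interior occurrence of $\x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:same}]
We use downward induction on $\ell$, the statement being vacuous for $\ell>L$.
If two reads contain an interval, so does every read that starts between them.
It is therefore enough to treat consecutive reads $\rr,\rr'$, and by induction we may assume that their overlap $Z$ has length exactly $\ell$.
The interval $Z$ is unbridged, since a bridging read would start strictly between $\rr$ and $\rr'$.
Put $\z=\s[Z]$.

For an interval $I\supseteq Z$, each occurrence of $\s[I]$ contains an occurrence of $\z$ at the offset of $Z$ in $I$.
Call this its \emph{core}.
Call $I$ \emph{bad} if two occurrences of $\s[I]$ have cores that are not merged at the end of stage $\ell$.
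It suffices to show that $Z$ is not bad.
Suppose it is.
Bad intervals have length at most $L$, so we can choose a longest one $I$, with $\x=\s[I]$ and witnessing occurrences $\alpha,\beta$.
Then
\begin{equation}\label{eq:none}
\text{no string $\s[J]$ with $Z\subseteq J\subseteq I$ is selected,}
\end{equation}
since selecting it would merge the two cores by the end of stage $\ell$.

We may take $\alpha$ and $\beta$ to be interior.
If $\x$ occurs in more than one read, this follows from \eqref{eq:none} and Claim~\ref{cl:rule}(i).
The other case is checked below.

If $\alpha$ and $\beta$ were at the same position, they would extend to longer occurrences at the same position, which are merged by induction.
So they lie at two distinct bridged copies of $\x$.
The copy at $I$ is a third one, because it contains $Z$ and is thus unbridged.
By (a), these three copies do not form a triple repeat.
They are therefore all preceded, or all followed, by the same symbol.
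Being interior, $\alpha$ and $\beta$ extend by that symbol within their reads.
This gives a longer bad interval, a contradiction.

It remains to check that, if $\x$ occurs in only one read $\uu$, then its occurrences are already interior.
By symmetry, suppose that $\x$ is a suffix of $\uu$.
Let $\w$ be the part of $\x$ from the start of the core onward, so that $\w$ is a suffix of $\uu$ and a prefix of $\rr'$.
If $\w$ occurs in more than one read, Claim~\ref{cl:rule}(ii) selects a suffix of $\uu$ of length between $|\w|$ and $|\x|$.
Otherwise, since $\z$ occurs in $\rr$, it selects a prefix of $\rr'$ of length between $|\z|$ and $|\w|$.
Both contradict \eqref{eq:none}.
\end{proof}

\subsection{Theorem~\ref{thm:dist}}

The proof has two parts:
\begin{itemize}
\item We map $G$ to the glued cycle $H$.
\item We show that, in $H$, the edge counts of a closed walk determine its $(q+2)$-mer composition.
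\end{itemize}

\begin{claim}\label{cl:map}
Sending each node and edge of a read to its position in $H$ defines a label-preserving graph homomorphism $G\to H$.
\end{claim}

\begin{proof}
It suffices to show that $H$ identifies all copies of each selected string $\x$.
Say that $\x$ is selected as a suffix of $\uu$.
If a read bridged this copy, Lemma~\ref{lem:same} would already have merged the last $|\x|+1$ symbols of $\uu$ into that read, giving the last node of $\uu$ an outgoing edge.
So this copy is unbridged.
Extend it together with any other copy for as long as the two agree.
The result is a hard repeat or, if the extension never stops, a rotation preserving $\s$.
In both cases $H$ identifies the two copies.
\end{proof}

\begin{claim}\label{cl:short}
No walk in $H$ with $j$ edges, $0\le j\le q-k+1$, goes from a node of in-degree greater than one to a node of out-degree greater than one.
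\end{claim}

\begin{proof}
Whenever two nodes are glued, the edges entering them are glued as well, except at the first nodes of a hard repeat.
So a node of in-degree greater than one contains the first node of a copy of a hard repeat.
Likewise, a node of out-degree greater than one contains a last node.

Suppose such a walk exists, and let $p$ be a first node contained in its starting node.
Stop the walk as soon as it is at a node of out-degree greater than one, after $i\le j$ edges.
Up to that point the walk is forced, so it follows $p,p+1,\dots,p+i$.
Thus $p+i\approx p'$ for a last node $p'$, with $k-1+i\le q$.
This contradicts (c$'$).
\end{proof}

Let $c$ be an Eulerian cycle of $G[\s]$.
By Claim~\ref{cl:map}, $c$ and $c_\s$ map to closed walks in $H$ that use each edge equally often.
Consider a walk $W$ in $H$ with between $2$ and $q-k+3$ edges.
By Claim~\ref{cl:short}, either its first edge is the only edge entering that edge's head, or its last edge is the only edge leaving that edge's tail.
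Deleting this forced edge from $W$ does not change the number of times that any closed walk traverses it.
Repeating the deletion reduces $W$ to a single edge.
Hence the images of $c$ and $c_\s$ traverse $W$ equally often.

Summing over the walks that spell a given string of length $\max(k,q+2)$, we see that $c$ and $c_\s$ spell sequences with the same composition at that length, and so also at length $q+2$.
This proves Theorem~\ref{thm:dist}.

\subsection{Corollary~\ref{cor:three}}

We verify (c$'$).
Suppose it fails, and choose a violation with the least $j$ in Definition~\ref{def:chain}.
Let $p_1,p_2$ be the first nodes of the one repeat and $p_1',p_2'$ the last nodes of the other, with $p_1+j\approx p_1'$.
Each copy of the first repeat has at least $j$ edges, since otherwise its own last node would give a smaller $j$.
Hence $p_1+j\approx p_2+j$.
The two-element sets $\{p_1+j,p_2+j\}$ and $\{p_1',p_2'\}$ lie in one class of size at most three, so they meet.

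Thus a copy of one hard repeat starts at some position $p$, and a copy of the other ends at position $p+j+k-2$.
If the latter copy starts at or after $p$, its length is at most $k-1+j\le q$, which contradicts (b).
Otherwise the two repeats are linked with link length $k-1+j$, which contradicts (c).
So (c$'$) holds, and Theorem~\ref{thm:dist} applies.

\end{document}
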